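# Tight Bounds for Converting Decision-DNNFs into FBDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace of a DPLL-based exact model counter is a *decision-DNNF*, and without component decomposition it is an *FBDD* (free binary decision diagram). Beame, Li, Roy and Suciu showed that a decision-DNNF with $N$ nodes has an equivalent FBDD with $N^{\log N+1}$ nodes, and with $N^k$ nodes if it computes a monotone $k$-DNF. Razgon showed that $N^{\Omega(\log N)}$ nodes can be necessary. We improve both conversions and prove lower bounds that match the improvements. In general, the worst-case FBDD size is $N^{\frac12\log N-\Theta(\log\log N)}$. For $k$-DNFs, monotone or not, $N^{\lfloor\log k\rfloor+1}$ nodes suffice, and for every fixed $k$ this exponent is optimal up to an absolute additive constant. Both results come from one bound in terms of $k$ and the number of AND-nodes, which is tight up to a fixed polynomial factor for all values of these two parameters.

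## 1 Introduction

Model counting asks for the number of satisfying assignments of a Boolean formula. Exact counters based on DPLL search branch on variables, cache residual formulas, and split residual formulas into components that share no variables. A run of such a counter can be recorded as a *decision-DNNF* [Huang and Darwiche, 2007], whose AND-nodes correspond to the splits. If there are no splits, the record is an *FBDD*, also called a read-once branching program. The cost of converting decision-DNNFs into FBDDs therefore measures how much space component decomposition can save.

Beame, Li, Roy and Suciu [Beame et al., 2013] gave the first such conversion. It turns a decision-DNNF with $N$ nodes into an FBDD with at most $N^{\log N+1}$ nodes, and with at most $N^k$ nodes when the function is a monotone $k$-DNF. (Logarithms are to base 2.) They used it to derive exponential lower bounds for model counters from lower bounds for FBDDs.

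In this paper we determine the cost of the conversion in both settings.

| | Previous upper bound | Previous lower bound | This paper (upper and lower) |
|---|---|---|---|
| All functions | $N^{\log N+1}$ | $N^{\Omega(\log N)}$ | $N^{\frac12\log N-\Theta(\log\log N)}$ |
| $k$-DNFs, $k$ fixed | $N^k$ (monotone) | none that we know of | $N^{\log k\pm O(1)}$ |

The constant in $O(1)$ does not depend on $k$. If the number $M$ of AND-nodes is used as the parameter, the general result is sharper still: the worst-case blow-up is $M^{\frac12\log M-\log\log M\pm O(1)}$.

Our upper bounds come from a greedy conversion. Most of the work is in the lower bounds, for which we construct explicit monotone formulas that force every FBDD to remember almost everything that this conversion remembers.

**Representations** The conversion of [Beame et al., 2013] has been extended to other decomposable gates [Beame et al., 2017], and to a conversion of DNNFs into nondeterministic FBDDs [Beame and Liew, 2015, Razgon, 2015]. The closest earlier lower bound is [Razgon, 2016], which gives CNFs with decision-DNNFs of size $O(n^5)$ that need FBDDs of size $n^{\Omega(\log n)}$. That bound also holds for nondeterministic FBDDs, which we do not treat. It leaves the constant in the exponent undetermined, and it does not address $k$-DNFs.

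Recently, [Berkholz et al., 2026] converted tree decision diagrams of width $w$ on $n$ variables into OBDDs of size $O((w\sqrt n)^{\log n+2})$. The models are different, but their proof, like that of our upper bound, stacks diagrams bottom-up and solves a halving recurrence. Their $\sqrt n$ and our $\frac12$ arise in the same way.

**Probabilistic Databases** If each conjunctive query in a union has at most $k$ atoms, then the lineage of the union on any database is a $k$-DNF [Suciu et al., 2011]. This motivated the bound $N^k$. Our results reduce the exponent from the number of atoms to its logarithm, and they continue to apply when atoms may be negated.

Section 2 fixes the definitions and Section 3 states the results. Section 4 gives the conversion. Section 5 constructs the hard formulas, and Section 6 proves the FBDD lower bound for them. Section 7 lists what remains open.

## 2 FBDDs and Decision-DNNFs

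**FBDDs.** An FBDD is a rooted directed acyclic graph whose sinks are labeled 0 or 1. Each other node is a *decision node*: it tests a variable and has one outgoing edge for each value. No path tests a variable twice. An assignment selects a path from the root, and the output is the label of the sink reached.

**Decision-DNNFs.** A decision-DNNF $\mathcal D$ may also contain *AND-nodes*. We write $\mathcal D_u$ for the sub-DAG rooted at $u$ and $\Phi_u$ for the function it computes. An AND-node $u$ has two children $v_1,v_2$, the sub-DAGs $\mathcal D_{v_1},\mathcal D_{v_2}$ test disjoint sets of variables, and $\Phi_u=\Phi_{v_1}\wedge\Phi_{v_2}$. In both models the size is the number of nodes. Counting nodes, with binary AND-nodes, is also the convention under which the bounds of [Beame et al., 2013] are stated.

**Width.** The *width* of a function is the least $k$ for which it has a DNF with at most $k$ literals per term. We call a function of width at most $k$ a $k$-DNF. For an assignment $\theta$ and a set $V$ of variables, $\Phi[\theta|_V]$ is the function of the remaining variables obtained by fixing $V$ according to $\theta$.

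## 3 Main Results

Our bounds are expressed using

$$T_j(x)=\frac{x^j}{j!\,2^{j(j-1)/2}},\qquad S_L(x)=\sum_{j=0}^{L}T_j(x),\qquad S_\infty(x)=\sum_{j\ge0}T_j(x).$$

The series $S_\infty$ is familiar from the theory of binary partitions [Mahler, 1940]. Our first result is the conversion.

**Theorem 3.1.** *Let $M\ge1$, and let $\mathcal D$ be a decision-DNNF with $N$ nodes, at most $M$ of them AND-nodes. Then $\mathcal D$ has an equivalent FBDD $\mathcal F$ with at most $N\,S_\infty(M)$ nodes. If $\mathcal D$ computes a $k$-DNF, where $k\ge 1$ and $L=\lfloor\log k\rfloor$, then the size of $\mathcal F$ is also at most*

$$N\cdot\min\{(2M+1)\,S_L(M),\ (M+1)^L\}.$$

*One can construct $\mathcal F$ in time linear in the smallest of these bounds, without knowing $k$.*

The proof is in Section 4. Our second result shows that no conversion can do better by more than a fixed polynomial factor.

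**Theorem 3.2.** *There are absolute constants $c,C\ge1$ such that the following holds for all integers $M\ge2$ and $k\ge1$, with $L=\lfloor\log k\rfloor$. Some monotone $k$-DNF has a decision-DNNF with at most $M$ AND-nodes and at most $CM\log M$ nodes in all, while every FBDD for it has at least $S_L(M)/M^c$ nodes.*

The proof is in Sections 5 and 6. We next evaluate these bounds when the width is unrestricted.

**Corollary 3.3.** *Let $\beta(N)$ be the largest FBDD size required by a function that has a decision-DNNF with at most $N$ nodes. Then*

$$N^{\frac12\log N-2\log\log N-O(1)}\ \le\ \beta(N)\ \le\ N^{\frac12\log N-\log\log N+O(1)}.$$

*The lower bound holds even for monotone functions.*

*Proof.* Put $m=\log M$. We have

$$\frac{T_{j+1}(M)}{T_j(M)}=\frac{M}{(j+1)2^j},\tag{1}$$

so the terms decay geometrically once $j\ge m$. Hence $S_\infty(M)$ is within a factor $O(m)$ of its largest term with $j\le m+1$. For such $j$ we have $\log j!=j\log m\pm O(m)$, and therefore

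$$\log T_j(M)=j(m-\log m)-j^2/2\pm O(m).$$

The maximum over $j$ is $(m-\log m)^2/2\pm O(m)$. Thus

$$S_\infty(M)=M^{\frac12\log M-\log\log M\pm O(1)}.$$

For the upper bound, use Theorem 3.1 with $M=N$. For the lower bound, use Theorem 3.2 with $M=\lfloor N/(C\log N)\rfloor$ and with $k$ so large that $S_L(M)\ge S_\infty(M)/2$. □

For bounded width we obtain explicit constants.

**Theorem 3.4.** *A decision-DNNF with $N$ nodes that computes a $k$-DNF has an equivalent FBDD with at most $N^{\lfloor\log k\rfloor+1}$ nodes. Conversely, for every fixed $k$ and all sufficiently large $N$, some monotone $k$-DNF has a decision-DNNF with at most $N$ nodes and requires FBDDs with at least $N^{\lfloor\log k\rfloor-13}$ nodes.*

The first part is the bound $N(M+1)^L$ of Theorem 3.1, with $M\le N-1$. We prove the second part in Section 5.3.

**Lower Bounds for Model Counters** Suppose that a function requires FBDDs of size $s$. By Corollary 3.3, it requires decision-DNNFs of size $2^{(1-o(1))\sqrt{2\log s}}$, where the earlier conversion gave $2^{(1-o(1))\sqrt{\log s}}$. If the function is a $k$-DNF, such as a query lineage, it requires size $s^{1/(\lfloor\log k\rfloor+1)}$, in place of $s^{1/k}$. These bounds apply to the running time of every counter whose trace is a decision-DNNF. Our lower bounds show that essentially nothing stronger about decision-DNNF size follows from $s$ and $k$ alone.

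## 4 Decision-DNNF to FBDD

In this section we prove Theorem 3.1.

### 4.1 Main Ideas

As in [Beame et al., 2013], we eliminate an AND-node by placing a copy of the diagram for one child above the diagram for the other. They copy the child with fewer AND-nodes. We first convert both children and then copy the one whose FBDD is smaller. The analysis may then charge the copy to whichever child is convenient.

Three facts give the savings. First, nested copies come from geometrically shrinking parts of $\mathcal D$, which yields the factor $2^{-j(j-1)/2}$ in $T_j$. Second, an AND-node that is late in a topological order has few AND-nodes below it, which yields $1/j!$. Third, widths add at an AND-node, so one child has at most half the width, and the series can be cut off after about $\log k$ terms.

### 4.2 The Construction of $\mathcal F$

We first simplify $\mathcal D$. Replace each node that computes a constant by a sink, bypass each AND-node that has a child equal to 1, and delete unreachable nodes. This takes linear time, because constants can be recognized bottom-up. A decision node is constant exactly when its children are the same constant. By disjointness of variables, an AND-node is 0 exactly when some child is 0, and is 1 exactly when both are 1.

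The theorem is trivial for constant functions. So we may assume that the root, all internal nodes, and all children of AND-nodes are non-constant. Let $N'\le N-2$ be the number of decision nodes.

Start $\mathcal F$ with a 0-sink and a 1-sink. Process the nodes $u$ of $\mathcal D$, children before parents, and assign to each a node $\hat u$ of $\mathcal F$.

**Sinks:** $\hat u$ is the sink with the same label.

**Decision nodes:** If $u$ tests $X$ and has children $v_0,v_1$, create a node $\hat u$ that tests $X$ and has children $\hat v_0,\hat v_1$.

**AND-nodes:** Name the children $v_1,v_2$ so that $\mathcal F_{\hat v_1}$ has no more decision nodes than $\mathcal F_{\hat v_2}$. Make a fresh copy of the decision nodes of $\mathcal F_{\hat v_1}$ and their outgoing edges. In the copy, redirect to $\hat v_2$ every edge that enters the 1-sink. Let $\hat u$ be the root of the copy.

The output is the sub-DAG rooted at the node assigned to the root of $\mathcal D$.

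### 4.3 Proof of Theorem 3.1

Let $M_u$ be the number of AND-nodes in $\mathcal D_u$, let $k_u$ be the width of $\Phi_u$, and let $R_u$ be the total number of nodes created while processing nodes of $\mathcal D_u$. We use three lemmas.

**Lemma 4.1.** *$\mathcal F_{\hat u}$ is an FBDD for $\Phi_u$. It tests only variables of $\mathcal D_u$, and it has at most $R_u$ decision nodes.*

**Lemma 4.2.** *If $v$ is a child of $u$, then $k_v\le k_u$. If $u$ is an AND-node with children $v_1,v_2$, then $k_{v_1}+k_{v_2}\le k_u$.*

**Lemma 4.3.** *Fix $\lambda>0$ and put $\omega_u=M_u+\lambda k_u$. For every internal node $u$ and every integer $j\ge0$:*

*(a) if $k_u<2^{j+1}$, then $R_u\le N'(M+1)^j$;*

*(b) if $\omega_u<\lambda2^{j+1}$, then $R_u\le N'S_j(\omega_u)$.*

*Proof of Lemma 4.1.* We use induction, noting that a node of $\mathcal F$ is never changed after the step that creates it. At a decision node, the tested variable does not occur below either child, so paths remain read-once. At an AND-node, a path runs through the copy of $\mathcal F_{\hat v_1}$ and enters $\mathcal F_{\hat v_2}$ exactly when the copy accepts. This computes the conjunction, and the two parts test disjoint variables. In both cases, every decision node reachable from $\hat u$ was created for a node of $\mathcal D_u$ and tests a variable of $\mathcal D_u$. □

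*Proof of Lemma 4.2.* A child of a decision node computes a restriction of $\Phi_u$, and restriction does not increase width.

Let $u$ be an AND-node. For $i=1,2$, some satisfying assignment $\theta_i$ of $\Phi_{v_i}$ satisfies no implicant of $\Phi_{v_i}$ with fewer than $k_{v_i}$ literals, since otherwise the short implicants would form a narrower DNF. The combined assignment satisfies a term of a $k_u$-DNF for $\Phi_u$. The part of this term on the variables of $\mathcal D_{v_i}$ is an implicant of $\Phi_{v_i}$ satisfied by $\theta_i$. So the term has at least $k_{v_1}+k_{v_2}$ literals. □

*Proof of Lemma 4.3.* List the AND-nodes of $\mathcal D_u$ as $z_1,\dots,z_{M_u}$, ancestors first, and let $z_i',z_i''$ be the children of $z_i$. By the construction and Lemma 4.1,

$$R_u\le N'+\sum_{i=1}^{M_u}\min(R_{z_i'},R_{z_i''}).\tag{2}$$

We use induction on $j$. If $j=0$, either hypothesis gives $k_u<2$. Every AND-node has width at least 2, so by Lemma 4.2 the sum in (2) is empty.

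Let $j\ge1$. In (a), each $z_i$ has a child of width less than $2^j$. Hence

$$R_u\le N'+MN'(M+1)^{j-1}\le N'(M+1)^j.$$

In (b), the two sub-DAGs below $z_i$ share no AND-node, because they share no variable. Their AND-nodes all come after $z_i$ in the list. Together with Lemma 4.2, this gives

$$\omega_{z_i'}+\omega_{z_i''}\le M_u-i+\lambda k_u=\omega_u-i.$$

So one child has weight at most $(\omega_u-i)/2<\lambda2^j$. Since $S_{j-1}$ is nondecreasing on $[0,\infty)$, the induction hypothesis and (2) give

$$\frac{R_u}{N'}\le1+\sum_{i=1}^{M_u}S_{j-1}\Big(\frac{\omega_u-i}2\Big)\le1+\int_0^{\omega_u}S_{j-1}(x/2)\,dx=S_j(\omega_u).\qquad\square$$

To finish the proof of the theorem, let $u$ be the root. The FBDD has at most $R_u+2$ nodes, and $N'+2\le N$. Part (a) with $j=L$ gives the bound $N(M+1)^L$. Part (b) gives $R_u\le N'S_\infty(M+\lambda k_u)$ for every $\lambda>0$, and letting $\lambda\to0$ gives the bound $NS_\infty(M)$.

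Now take $\lambda=M/k$. Then $\omega_u\le2M<\lambda2^{L+2}$, so $R_u\le N'S_{L+1}(2M)$. For $j\ge1$ we have $T_j(2M)=(2M/j)\,T_{j-1}(M)$. Therefore $S_{L+1}(2M)\le(2M+1)S_L(M)$, which gives the remaining bound.

At an AND-node we find the smaller FBDD by searching both in alternation until one search ends. This takes time proportional to the size of the copy, so the total time is $O(N+R_u)$. □

## 5 A Tight Example

In this section we construct the formulas for Theorems 3.2 and 3.4.

### 5.1 Main Ideas

The formula passes a *state* down a complete binary tree of height $H$. A vertex at depth $j$ has roughly $2^{W-j}$ possible states, so each level costs roughly $2^W$ nodes in a decision-DNNF. The vertex adds about $W-j$ fresh input bits to its state and hands the result to both children. Each leaf applies a test selected by the state it receives. We want to force an FBDD to remember, at one moment, all the fresh bits along some root-leaf path. There are about $HW-H^2/2$ of them.

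Binary trees also underlie the examples in [Beame et al., 2013, Section 4.4] and [Razgon, 2016]. To avoid losing a constant factor in the exponent, we add three devices.

First, every fresh bit is passed to both children. The branch that is still waiting therefore depends on all of them.

Second, the state includes a short checksum of the fresh bits, and any two different leaf tests are very expensive to evaluate simultaneously. This prevents an FBDD from working on a leaf before it has read the path above it. The tests use lines in a finite plane, as do the hard functions of [Gál, 1997] and [Bollig and Wegener, 1998].

Third, the fresh bits are grouped into blocks, and each block is written in unary. A block with no 1 rejects and a block with two 1s accepts, as in a slice function [Berkowitz, 1982]. This makes the formula monotone, and each block adds only one to its width. Long blocks are costly to read, so we use them only near the leaves, where most of the vertices are.

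### 5.2 The Construction of $\Psi$

**Parameters.** Let $H,\sigma\ge1$ be integers, put $W=10\sigma+H$, and assume that $2^\sigma\ge W^2$. Let $b_0=\sigma$ and $b_t=\lceil\sigma/t^2\rceil$ for $t\ge1$. Let

$$n_t=2^t\sigma\quad(0\le t\le3),\qquad n_t=10\sigma+t-2b_t\quad(t\ge4).$$

For all $t\ge1$,

$$b_t\le b_{t-1},\qquad n_t+2b_t\le10\sigma+t,\qquad n_{t-1}\le n_t\le2n_{t-1}.\tag{3}$$

For the last pair of inequalities when $t\ge4$, note that $0\le n_t-n_{t-1}\le2\sigma+2$ and $n_{t-1}\ge8\sigma$.

**The tree.** Take a complete binary tree of height $H$, with the leaves at height 0. We call its nodes *vertices*. Each vertex $v$ of height $t$ receives an interval $I_v$ of $n_t$ *coordinates*. The root receives $\{1,\dots,n_H\}$. The children $v_1,v_2$ of $v$ receive the first and the last $n_{t-1}$ elements of $I_v$, respectively. By (3), $I_v=I_{v_1}\cup I_{v_2}$, and $J_v=I_{v_1}\cap I_{v_2}$ has $2n_{t-1}-n_t$ elements.

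Partition $J_v$ into an ordered list of $d_t=\lceil|J_v|/b_t\rceil$ nonempty *blocks*, each with at most $b_t$ coordinates. The list may be empty. Blocks of different vertices are regarded as distinct. A *value* of a block $B$ is a vector $\alpha\in\mathbb F_2^B$, and there is a Boolean variable $X_{B,\alpha}$ for each value. The blocks on any root-leaf path have total length

$$P=\sum_{t=1}^H(2n_{t-1}-n_t)\le W^2.$$

**States.** A *state* at a vertex $v$ of height $t$ is an element of $\mathbb F_2^{I_v}\times\mathbb F_2^{b_t}$. Its two parts are the *register* and the *checksum*.

For a block $B$ of $v$ and a value $\alpha$, let $\delta_B(\alpha)$ be the following state. Its register is $\alpha$ on $B$ and zero elsewhere. Its checksum is the string $\alpha$, padded on the right with zeros.

A state $s$ at $v$ gives a state $s|v_i$ at a child $v_i$: restrict the register to $I_{v_i}$, and pad the checksum on the right with zeros.

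A state at a leaf consists of $2\sigma$ bits. We read it as a number in $A=\{0,\dots,2^{2\sigma}-1\}$ and call it an *address*.

**Leaf tests.** Let $r=7(P+1)$, and let $p$ be a prime with $2r^2|A|\le p\le4r^2|A|$. In particular $p\ge56r$, and we may regard $A$ as a subset of $\mathbb F_p$. An *$a$-line* is a line of slope $a$ in the plane $\mathbb F_p^2$. For variables $Y=(Y_z)_{z\in\mathbb F_p^2}$ and $a\in A$, define

$$\Gamma_a(Y)=\bigvee\{\,Y_zY_{z'} : z\ne z'\text{ lie on a common }a\text{-line}\,\}.$$

Each leaf $\ell$ has its own copy $Y^\ell$ of these variables.

**The formula.** For a leaf $\ell$ and an address $a$, let $\Psi^a_{\ell,0}=\Gamma_a(Y^\ell)$. Let $v$ be a vertex of height $t\ge1$ with children $v_1,v_2$, and let $s$ be a state at $v$. Define

$$\Psi^s_{v,d_t}=\Psi^{s|v_1}_{v_1,0}\wedge\Psi^{s|v_2}_{v_2,0},\tag{4}$$

and, for $i=d_t,\dots,1$, with $B$ the $i$-th block of $v$,

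$$\Psi^s_{v,i-1}=\bigvee_{\alpha\ne\alpha'}X_{B,\alpha}X_{B,\alpha'}\ \vee\ \bigvee_\alpha X_{B,\alpha}\,\Psi^{\,s+\delta_B(\alpha)}_{v,i}.\tag{5}$$

Our formula is $\Psi=\Psi^0_{\mathrm{root},0}$. Let $n$ be its number of variables.

### 5.3 Proof of Theorems 3.2 and 3.4

The lower bounds follow from four lemmas.

**Lemma 5.1.** *$\Psi$ is a monotone $2^{H+6}$-DNF.*

**Lemma 5.2.** *$\Psi$ has a decision-DNNF with at most $H2^W$ AND-nodes and $O(HW2^W)$ nodes in all. Also $n=O(HW2^W)$.*

**Lemma 5.3.** *$P\ge HW-H^2/2-5W$.*

**Lemma 5.4.** *Every FBDD for $\Psi$ has at least $2^P/(2n+2)$ nodes.*

We prove the first three here and Lemma 5.4 in Section 6.

*Proof of Lemma 5.1.* No negations occur. By induction over (4) and (5), expanding $\Psi$ gives terms whose length is at most the number of blocks plus twice the number of leaves. Since $|J_v|\le10\sigma+t$ and $b_t\ge\max(\sigma/t^2,1)$, we have $d_t\le10t^2+t$. The width is therefore at most

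$$2^H\Big(2+\sum_{t\ge1}\frac{10t^2+t}{2^t}\Big)=64\cdot2^H.\qquad\square$$

*Proof of Lemma 5.2.* We build one node for each function $\Psi^s_{v,i}$, together with auxiliary nodes.

To compute $\Gamma_a$, read the variables one $a$-line at a time, remembering whether the current line has shown a 1. This takes at most $2p^2$ decision nodes. Over all addresses, one leaf costs

$$2|A|p^2=O(r^4|A|^3)=O(W^82^{6\sigma})=O(2^{10\sigma})$$

nodes, because $2^\sigma\ge W^2$. All leaves together cost $O(2^W)$.

Equation (4) takes one AND-node per state, and its two sides use disjoint variables. By (3), the vertices of height $t$ contribute at most $2^{H-t}2^{n_t+b_t}\le2^W$ AND-nodes.

For (5), scan the variables of $B$ in a fixed order, remembering the position, a state, and whether a 1 has been seen. On the first 1, at $X_{B,\alpha}$, add $\delta_B(\alpha)$ to the state. On a second 1, go to the 1-sink. At the end of the scan, go to the 0-sink if no 1 was seen, and otherwise to the node for $\Psi^{s}_{v,i}$ with the current state $s$.

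This scan serves all starting states at once, using at most $2\cdot2^{b_t}\cdot2^{n_t+b_t}\le2^{10\sigma+t+1}$ decision nodes. Since $d_t\le W$, the vertices of height $t$ contribute at most $2W2^W$ decision nodes.

No path tests a variable twice. Every variable is tested by one of the nodes counted above, which bounds $n$. □

*Proof of Lemma 5.3.* We have

$$P=\sum_{t=1}^Hn_t-2(n_H-n_0)\ge\sum_{t=1}^Hn_t-2W.$$

Also $\sum_{t=1}^H(10\sigma+t)\ge HW-H^2/2$. The differences $10\sigma+t-n_t$ sum to at most $16\sigma+6$ over $1\le t\le3$. They sum to at most $2\sigma/3+2H$ over $4\le t\le H$. Their total is at most $3W$. □

*Proof of Theorem 3.2.* If $L\le6$, or if $M$ is below a fixed constant, then $S_L(M)\le M^c$ for a suitable $c$, and a single variable serves as the formula. So assume that $L\ge7$ and that $m=\log M$ is large. Choose

$$H=\min\{L-6,\ \lfloor m-22\log m\rfloor\},\qquad\sigma=\Big\lfloor\frac{m-H-\log H}{10}\Big\rfloor.$$

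Then $2^{-10}M<H2^W\le M$. Moreover $W\le m$ and $\sigma\ge2.1\log m-1\ge2\log m$, so $2^\sigma\ge W^2$.

By Lemmas 5.1 and 5.2, $\Psi$ is a monotone $k$-DNF with a decision-DNNF of the required size. By Lemmas 5.3 and 5.4, its FBDD size is at least

$$\Big(\frac M{2^{10}H}\Big)^H2^{-H^2/2}\,M^{-O(1)}\ \ge\ T_H(M)\,M^{-O(1)},$$

where we used $H^H\le e^HH!$ and $H\le m$.

It remains to show that $S_L(M)\le M^{O(1)}T_H(M)$. Since $H2^H\le M$, equation (1) gives $T_j(M)\le T_H(M)$ for $j\le H$. If $H=L-6$, each of the six remaining terms is at most $M^6T_H(M)$. Otherwise $\Delta=m-H=O(\log m)$, and (1) gives

$$\sum_{i\ge1}\frac{T_{H+i}(M)}{T_H(M)}\le\sum_{i\ge1}2^{i\Delta-i(i-1)/2}=2^{O(\Delta^2)}\le M^{O(1)}.\qquad\square$$

*Proof of the second part of Theorem 3.4.* Let $L=\lfloor\log k\rfloor$. The claim is trivial if $L\le13$, so assume otherwise and fix $H=L-6$. For large $N$, take the largest $\sigma$ for which the bounds of Lemma 5.2 are at most $N$. Then $2^\sigma\ge W^2$ and $2^W=N^{1-o(1)}$. The formula $\Psi$ is a monotone $k$-DNF, and its FBDD size is at least

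$$\frac{2^{(H-5)W-H^2/2}}{2N+2}=N^{L-12-o(1)}.\qquad\square$$

## 6 The Lower Bound for FBDDs

In this section we prove Lemma 5.4. We stop a computation when about half the variables of some leaf have been read. We then show that, on a suitable random input, no particular subfunction is left with probability more than $2^{-P}$.

### 6.1 Counting Subfunctions

The following is a distributional form of the subfunction-counting method of [Simon and Szegedy, 1993].

**Lemma 6.1.** *Let $\Phi$ be a function of $n$ variables and let $\mu$ be a distribution on assignments. Let $\mathcal V$ be a family of sets of variables that contains a prefix of every ordering of the variables. Suppose that*

$$\Pr_{\theta\sim\mu}\big[\Phi[\theta|_V]=g\big]\le\varepsilon$$

*for every $V\in\mathcal V$ and every function $g$. Then every FBDD for $\Phi$ has at least $1/((2n+2)\varepsilon)$ nodes.*

*Proof.* Let $\mathcal F$ be an FBDD for $\Phi$, and let $V_u$ be the set of variables not tested in $\mathcal F_u$. If $e=(u,u')$ is an edge and $u$ tests $X$, then $V_u\cup\{X\}\subseteq V_{u'}$. Attach to $e$ a chain of sets that runs from $V_u\cup\{X\}$ to $V_{u'}$, adding one variable at a time. Add one extra edge entering the root, with a chain from $\emptyset$ to $V_{\mathrm{root}}$. There are at most $2|\mathcal F|$ edges, and each chain has at most $n+1$ sets.

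Along the path of an assignment $\theta$, the chains concatenate to the list of all prefixes of an ordering. So some edge $e$ of the path has a set $V\in\mathcal V$ in its chain. Let $u'$ be the head of $e$. The set $V$ contains every variable tested on the path before $u'$, and none tested in $\mathcal F_{u'}$. Hence $\Phi[\theta|_V]=\Phi_{u'}$.

For a fixed pair $(e,V)$, this equality has probability at most $\varepsilon$. A union bound gives $1\le2|\mathcal F|(n+1)\varepsilon$. □

### 6.2 The Leaf Tests

Define a distribution $\nu$ on assignments $y$ to $Y$ as follows. Draw $r$ independent uniform points of $\mathbb F_p^2$. Condition on the event that, for every $a\in A$, they lie on $r$ different $a$-lines. Set the variables of these points to 1 and all others to 0. The conditioning event fails with probability at most $\binom r2|A|/p\le1/2$, so conditioning at most doubles any probability.

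Put $q=(p^2-1)/2$, and identify points with their variables.

**Lemma 6.2.** *Let $U\subseteq\mathbb F_p^2$.*

*(a) Suppose $|U|\le q$. For all $a\in A$ and all $y$ in the support of $\nu$, the function $\Gamma_a[y|_U]$ is satisfiable, and $a$ is determined by this function.*

*(b) Suppose $|U|=q$. For distinct $a,a'\in A$ and any functions $g,g'$,*

$$\Pr_{y\sim\nu}\big[\Gamma_a[y|_U]=g\text{ and }\Gamma_{a'}[y|_U]=g'\big]\le2^{-P}.$$

*Proof.* Call an $a$-line *marked* if it contains a point of $U$ where $y$ is 1. No $a$-line contains two 1s of $y$. The prime implicants of $\Gamma_a[y|_U]$ are therefore:

- the single points outside $U$ that lie on marked $a$-lines;
- the pairs of points outside $U$ that lie on a common unmarked $a$-line.

(a) More than $p^2/2>(r+1)p$ points lie outside $U$, and the marked lines cover at most $rp$ points. So some unmarked line has two points outside $U$. The function thus has a prime implicant of size two, and any such implicant determines the slope $a$.

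(b) Call a line *full* if it is contained in $U$. Each slope has at most $q/p$ full lines, and an $a$-line meets an $a'$-line in exactly one point. Hence at most $(q/p)^2\le q/2$ points of $U$ lie on full lines of both slopes. By symmetry, we may assume that the set $U'$ of points of $U$ whose $a$-line is not full has size at least $q/4$.

Let $Z$ be the union of the $a$-lines that contain a prime implicant of $g$ of size one. We may assume that the event in (b) is possible, so that $|Z|\le rp$. If $\Gamma_a[y|_U]=g$, then every 1 of $y$ in $U'$ lies in $Z$. So all $r$ random points avoid the fixed set $U'\setminus Z$. Since $p\ge56r$, this set has size at least

$$(p^2-1)/8-rp\ge p^2/10.$$

The probability is therefore at most $2\cdot0.9^r$. This is at most $2^{-P}$, because $0.9^7<1/2$ and $r=7(P+1)$. □

### 6.3 The Addresses

A *setting* $x$ chooses a value $x_B$ for every block $B$. We identify it with the assignment in which $X_{B,\alpha}=1$ exactly when $\alpha=x_B$. Under a setting, (4) and (5) send one address $a_\ell(x)$ to each leaf $\ell$, and

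$$\Psi[x]=\bigwedge_\ell\Gamma_{a_\ell(x)}(Y^\ell).\tag{6}$$

For $i\in I_\ell$, register bit $i$ of $a_\ell(x)$ is the sum of coordinate $i$ of $x_B$ over the blocks $B$ above $\ell$ that contain $i$. The checksum of $a_\ell(x)$ is the sum of the padded strings $x_B$ over all blocks above $\ell$.

**Lemma 6.3.** *Fix a leaf $\ell^*$, and call the blocks of its ancestors* path blocks. *Let $x\ne x'$ be settings that differ only on path blocks.*

*(a) If they differ on exactly one block, then $a_{\ell^*}(x)\ne a_{\ell^*}(x')$.*

*(b) In all cases, $a_\ell(x)\ne a_\ell(x')$ for some leaf $\ell$.*

*Proof.* In (a), the checksums differ.

For (b), let $v$ be the highest vertex with a block on which the settings differ, and let $i\in J_v$ be a coordinate where they differ. Let $v'$ be the child of $v$ that is not on the path to $\ell^*$. Then $i\in I_{v'}$. Each interval is the union of the intervals of its children, so $i\in I_\ell$ for some leaf $\ell$ in the subtree of $v'$.

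Among the ancestors of $\ell$, the settings differ only at $v$, and exactly one block of $v$ contains $i$. So register bit $i$ differs at $\ell$. □

### 6.4 Proof of Lemma 5.4

Let $\mu$ choose a uniform setting $x$ and, independently for each leaf $\ell$, an assignment $y^\ell\sim\nu$. Let $\mathcal V$ consist of the sets of variables that contain at most $q$ variables of every $Y^\ell$ and exactly $q$ variables of at least one. Every ordering has a prefix in $\mathcal V$, namely the shortest prefix that contains $q$ variables of some $Y^\ell$.

Fix $V\in\mathcal V$ and a function $g$. Write $U_\ell=V\cap Y^\ell$, and fix a leaf $\ell^*$ with $|U_{\ell^*}|=q$. Let $\Omega$ be the set of pairs $(x,y)$ in the support of $\mu$ with $\Psi[(x,y)|_V]=g$. By Lemma 6.1, it suffices to show that $\mu(\Omega)\le2^{-P}$. We may assume that $\Omega$ is nonempty.

Call a block $B$ *open* for $x$ if the variable $X_{B,x_B}$ lies outside $V$.

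CLAIM 1: All members of $\Omega$ have the same open blocks.

Say that $B'$ *precedes* $B$ if $B'$ is an earlier block of the same vertex or a block of a proper ancestor. Suppose that $(x,y),(x',y')\in\Omega$ disagree on whether some block is open. Choose such a block $B$ that is preceded by no other such block. By symmetry, assume that $B$ is open for $x'$ and not for $x$.

Let $\theta$ assign the $X$-variables outside $V$ according to $x$, and set all $Y$-variables outside $V$ to 1. Combined with $(x,y)|_V$, it satisfies $\Psi$, by (6), Lemma 6.2(a) and monotonicity. Hence $g(\theta)=1$.

Now combine $\theta$ with $(x',y')|_V$. Every block preceding $B$ has exactly one 1, which comes from $x$ if the block is open and from $x'$ otherwise. The block $B$ has no 1. By (4) and (5), $\Psi$ evaluates to 0. Hence $g(\theta)=0$, a contradiction. This proves Claim 1.

A *completion* $\tau$ chooses, for every open block, a value whose variable lies outside $V$. Completions exist because $\Omega$ is nonempty. Let $x^\tau$ be the setting obtained from $x$ by replacing its values on the open blocks with those of $\tau$.

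CLAIM 2: For every completion $\tau$ and every leaf $\ell$, the address $a_\ell(x^\tau)$ and the function $\Gamma_{a_\ell(x^\tau)}[y^\ell|_{U_\ell}]$ are the same for all $(x,y)\in\Omega$.

In $g$, set the variables chosen by $\tau$ to 1 and the other $X$-variables outside $V$ to 0. By Claim 1 and (6), the resulting function equals

$$\bigwedge_\ell\Gamma_{a_\ell(x^\tau)}[y^\ell|_{U_\ell}]$$

for every $(x,y)\in\Omega$. The conjuncts use disjoint variables, and they are satisfiable by Lemma 6.2(a). So each is recovered from the conjunction by existentially quantifying the variables of the others. By Lemma 6.2(a) again, each conjunct determines its address. This proves Claim 2.

We now consider the path blocks of $\ell^*$ and distinguish two cases.

**Case 1:** Some open path block has at least two variables outside $V$. Choose completions $\tau,\tau'$ that differ only on this block. By Claim 2, the addresses $a=a_{\ell^*}(x^\tau)$ and $a'=a_{\ell^*}(x^{\tau'})$ do not depend on the member of $\Omega$. By Lemma 6.3(a), $a\ne a'$. Claim 2 also shows that both

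$$\Gamma_a[y^{\ell^*}|_{U_{\ell^*}}]\qquad\text{and}\qquad\Gamma_{a'}[y^{\ell^*}|_{U_{\ell^*}}]$$

are the same functions throughout $\Omega$. Lemma 6.2(b) gives $\mu(\Omega)\le2^{-P}$.

**Case 2:** Every open path block has exactly one variable outside $V$. Fix a completion $\tau$. For every $(x,y)\in\Omega$, the settings $x$ and $x^\tau$ then agree on all path blocks.

Suppose that $(x,y),(x',y')\in\Omega$, and that $x$ and $x'$ agree on all other blocks. Then $x^\tau$ and $(x')^\tau$ can differ only on path blocks, and by Claim 2 they give every leaf the same address. Lemma 6.3(b) shows that $x^\tau=(x')^\tau$, and so $x=x'$.

Thus, once the values of the other blocks are fixed, at most one choice of values for the path blocks occurs in $\Omega$. Under $\mu$ these values are uniform over $2^P$ choices and independent of the other blocks. Hence $\mu(\Omega)\le2^{-P}$. □

## 7 Conclusions and Open Problems

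We have determined, up to a fixed polynomial factor, the worst-case cost of removing $M$ AND-nodes from a decision-DNNF for a $k$-DNF. In terms of the total size $N$, the resulting FBDD size is $N^{\frac12\log N-\Theta(\log\log N)}$ in general and $N^{\log k\pm O(1)}$ for fixed $k$. Monotone functions attain both bounds.

Several questions remain. When only $N$ is given, the coefficient of $\log\log N$ lies between 1 and 2. The gap arises because our example uses about $\log N$ decision nodes per AND-node. Which value is correct? What is the exact exponent for the small values of $k$ that occur in database queries? Finally, our lower bound relies on determinism. Is the leading constant still $\frac12$ when the target is a nondeterministic FBDD?
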